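\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[2]{\lceil #1\rceil_{#2}}

\title{Fast Binary Embedding of All Sparse Vectors with Optimal Length\\ -- A Deterministic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary embedding of Hsieh, Lu and Pei rests on a random downsampling step, which they show preserves the norm of one fixed $K$-sparse vector when the length $M$ is of order $K^2$.
We construct an explicit, deterministic, nonlinear embedding that preserves the angles between all $K$-sparse vectors in $\mathbb{R}^N$ up to $\epsilon$, using $M=\epsilon^{-O(1)}K\log(2N/K)$ bits.
For fixed $\epsilon$ this length is optimal up to a constant factor for every $K\le N$, a code is computed in $K\,\mathrm{polylog}\,N$ operations, and no matrix or seed is stored.
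The main tool is a downsampling rule that adapts to its input and yet treats any two inputs almost consistently.
\end{abstract}

\section{Introduction}
\subsection{Background and Related Work}
A binary embedding maps vectors to short bit strings whose Hamming distances approximate the angles between the vectors.
Hsieh, Lu and Pei \cite{HLP} permute the $N$ input coordinates, flip their signs at random, add them into $M$ buckets, and take signs after a circulant projection.
This costs $O(N+M\log M)$ operations and $O(N)$ storage.
Their guarantee is that downsampling preserves the norm of a fixed $K$-sparse vector with probability $1-O(K^2/M)$, with a variant allowing distortion for $0/1$ vectors.
It cannot hold for all sparse vectors at once, because two coordinates in one bucket give a $2$-sparse kernel vector.
They also point to the difficulty of finding deterministic matrices with the restricted isometry property (RIP).

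Related results are either randomized or deterministic.
Among randomized methods, Gaussian hyperplanes \cite{Charikar} embed all $K$-sparse unit vectors with $O(\epsilon^{-2}K\log(2N/K))$ bits \cite{JLBB,OR}, but they need a dense matrix.
Faster random maps are analyzed in \cite{Yu,DS,Smola}.
The double circulant matrix of \cite{DMS} handles arbitrary bounded sets in time $O(N\log N)$, at the price of logarithmic factors in the length.

Deterministic methods need far longer outputs.
Coherence-based RIP matrices have at least order $K^2$ rows \cite{DeVore}.
Bourgain {\em et al.} \cite{BDFKK} lowered the exponent slightly, and K\"ummerle and Mixon \cite{KM} recently reached $K^{3/2+o(1)}$.
The deterministic $\ell_2\to\ell_1$ maps of \cite{Foucart} have about $K^4$ rows.
For $\ell_1$ distances, and hence for $0/1$ vectors, one can use lossless expanders \cite{BGIKS}.
The explicit expanders of \cite{CRVW} and \cite{GUV} give lengths $K2^{O((\log\log N)^3)}$ and $K^{1+\alpha}\mathrm{polylog}\,N$, respectively.
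Berger {\em et al.} \cite{BKPTW} assign the elements of a set to slots by an explicit rule that depends on the set, and obtain an embedding with polylogarithmic distortion.
To our knowledge, no explicit angle-preserving embedding of length $O(K\log(2N/K))$ was known, even for $0/1$ vectors.

\subsection{Contributions of This Paper}
Theorem~\ref{thm:main} gives an explicit embedding with
\[
M=\epsilon^{-O(1)}K\log(2N/K)
\]
bits in which the normalized Hamming distance is within $\epsilon$ of $\theta/\pi$ for every two $K$-sparse vectors at angle $\theta$.
It improves the guarantee of \cite{HLP} in three ways.
(i) The length drops from $K^2$ to the optimal order.
(ii) The guarantee holds for all real $K$-sparse vectors simultaneously and includes the binarization step.
(iii) There is no randomness, no failure probability and no stored matrix.
Like \cite{HLP}, we downsample first and need no training data.
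Unlike theirs, our map is not of the form $\mathrm{sign}(\bm{Ax})$, and its dependence on $\epsilon$ is much worse than that of random maps.

We do not construct optimal expanders.
The new idea is that an encoder, which sees the whole vector, can use weaker objects that we call routers, and these can be built with optimal parameters (Theorem~\ref{thm:router}).
Several ingredients are borrowed.
Using one part of a string to seed the hashing of another part is block-source extraction \cite{NZ,NT}.
The stable choice of where to cut a string is inspired by private interior point algorithms \cite{BNSV}.
The base case uses the Alon--Edmonds--Luby construction \cite{AEL}, which is known to transfer list-decoding properties of a small code to a long one \cite{JMST}.
Coordinates are replicated before hashing in \cite{DKS}, and extractors are used to balance mass among blocks in \cite{Indyk}.

\section{Notations}\label{sec:not}
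Vectors are bold, $\theta(\bm x,\bm y)$ is the angle between $\bm x$ and $\bm y$, and $\mathcal H$ is the normalized Hamming distance.
We write $[m]=\{0,\dots,m-1\}$. Logarithms are binary, and $\log^{(j)}$ is the $j$-fold logarithm.
We round $N$ and $K$ up to powers of two and put $\Delta=\log(2N/K)$.
Accuracy is controlled by a power of two $R$, larger than an absolute constant, and $L=2^R$.
Constants in $O(\cdot)$ are absolute.
``Large $n$'' means that $n$ exceeds a suitable computable function of $R$.

A \emph{repeat} of a map on a finite ordered set is an element whose value is also taken by an earlier element.
In any order, the number of repeats is the least number of deletions that makes the map injective.
A map $\Gamma:U\times[D]\to[B]$ is a \emph{$(k,\gamma)$-expander of degree $D$} if it has at most $\gamma D|S|$ repeats on $S\times[D]$ whenever $|S|\le k$.
Taking disjoint copies of the range multiplies $D$ and $B$ by any integer.
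We use the following weighted form.
\begin{itemize}
\item[(W)] Let $w:U\to[0,\infty)$ have at most $k$ nonzero values, and order the pairs $(i,s)$ by decreasing $w_i$. Then the repeats have total weight at most $\gamma D\sum_iw_i$.
\end{itemize}
This follows by applying the definition to the sets $\{w>u\}$ and integrating over $u>0$.
A map is \emph{explicit} if a deterministic algorithm evaluates it in time polynomial in the bit lengths involved and in $1/\gamma$, up to a factor depending only on $R$.

For $u\ge1$ and $\omega\in[R]$, let $\rd u\omega$ be the least number $2^{\omega+jR}\ge u$ with $j\in\mathbb Z$.
Then $u\le\rd u\omega<Lu$. Counting the integers in $[\log u,\log v)$ gives, for uniform $\omega$,
\begin{equation}\label{eq:round}
P_\omega\{\rd u\omega\ne\rd v\omega\}\le\frac{1+\log(v/u)}{R}\qquad(1\le u\le v).
\end{equation}
The embedding runs through all values of such offsets, so probabilities over $\omega$ are only averages.

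\section{Proposed Method}
Section~\ref{sec:con} describes the embedding. Sections~\ref{sec:exp} and~\ref{sec:rout} build its components, and Section~\ref{sec:angle} proves that it preserves angles.

\subsection{Construction of the Embedding}\label{sec:con}
A \emph{weight} on a finite set $U$ is a function $p:U\to\{0\}\cup[1,L]$, with total $|p|=\sum_ip_i$.
Given a degree $D$, the \emph{tokens} of $p$ are the pairs $(i,s)$ with $p_i>0$ and $s\in[D]$. The token $(i,s)$ has cost $p_i$.

Labelings of the tokens of $p$ and of $q$ are \emph{$E$-coherent} if tokens of total cost at most $E$ can be discarded, separately on the two sides, so that the following holds.
Any two remaining tokens, from the same side or not, have equal labels if and only if they are the same pair $(i,s)$.

A \emph{router} on $\{0,1\}^n$ with capacity $k$, degree $D$, width $C$ and error $\eta$ assigns to every weight $p$ with $|p|\le k$ a labeling $\phi_p$ of its tokens by $[CkD]$, such that
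\[
\phi_p\text{ and }\phi_q\text{ are }\eta D(|p|+|q|)\text{-coherent for all such }p,q.
\]
Capacities, degrees and widths of routers are powers of two.
By (W) with $w=p+q$, a $(2k,\eta)$-expander is a router that ignores $p$.

Given a vector $\bm u$ and labels for the pairs $(i,s)$ with $u_i\ne0$, \emph{pooling} gives each pair the value $u_i/\sqrt D$ and stores at each label one value of largest magnitude, with ties broken lexicographically. Unused labels store $0$.

Let $\bm x$ be a $K$-sparse unit vector and put $k_0=RK$. For every $(\omega,\omega')\in[R]^2$, perform three steps.
\begin{enumerate}
\item \emph{Splitting.} Delete the coordinates with $k_0x_i^2<1$. For the others put $c_i=\max\{1,\rd{k_0x_i^2}{\omega}/L\}$. Let $\bm x^{(1)}$ have the entry $x_i/\sqrt{c_i}$ at each position $(i,v)$ with $c_i\le v<2c_i$.
\item \emph{Packing.} Label $(i,v)$ by the map of Lemma~\ref{lem:pack} with $A=4RN$, $Z=4k_0$ and $\gamma=1/(RL)$. Its range can be taken to be $[k_0]\times\{0,1\}^n$ with $\Delta\le n=O(\Delta+R^3)$. Pooling with degree $1$ gives $\bm x^{(2)}$.
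\item \emph{Routing.} For $a\in[k_0]$ let $p^a$ be the weight $j\mapsto k_0(x^{(2)}_{a,j})^2$ on $\{0,1\}^n$. Label the token $((a,j),s)$ by $(a,\phi_{p^a}(j,s))$, using the router of Theorem~\ref{thm:router} with capacity $\rd{|p^a|}{\omega'}$, degree $D$ and width $C$. Apply to these labels the map of Lemma~\ref{lem:pack} with $A=Z=2CLk_0D$ and $\gamma=1/(RCL^2)$. Pooling gives $\bm x^{(3)}$.
\end{enumerate}
The downsampled vector $\Psi(\bm x)$ is the concatenation of the $R^2$ vectors $\bm x^{(3)}/R$.
To obtain bits, we cover its coordinates by blocks whose size depends only on $R$ and encode each block by a fixed table. The blocks are specified in the proof of Theorem~\ref{thm:main}.
Table~\ref{tab} compares the result with earlier methods.

\begin{table}[ht]
\centering\small
\caption{Guarantees for $K$-sparse data at fixed accuracy.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Length $M$ & All vectors & Computation & Stored random numbers\\
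\hline\hline
Downsampling \cite{HLP} & $O(K^2)$ & no & $O(N+M\log M)$ & $O(N)$\\
Gaussian \cite{OR} & $O(K\log(2N/K))$ & yes & $O(KM)$ & $MN$\\
Double circulant \cite{DMS} & $K\,\mathrm{polylog}\,N$ & yes & $O(N\log N)$ & $O(N)$\\
Explicit RIP \cite{KM} & $K^{3/2+o(1)}$ scalars & yes & -- & none\\
This paper & $O(K\log(2N/K))$ & yes & $K\,\mathrm{polylog}\,N$ & none\\
\hline
\end{tabular}
\end{table}

\subsection{Expanders and Packing}\label{sec:exp}
We rely on the following published results.

\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] {\rm(\cite[Theorem 3.3]{GUV} with $h=2$.)} For integers $b,m\ge1$ and a power of two $q\ge2$, there is an explicit $G:\{0,1\}^b\times[q]\to[q]^m$ with $\sum_{y}|G(S,y)|\ge(q-bm/\log q)|S|$ whenever $|S|\le2^m$.
\item[(b)] {\rm(\cite[Theorem 7.3]{CRVW}, with $t=b-\lfloor\log k\rfloor$ and zero-padded inputs.)} For $1\le k\le2^b$ and $0<\gamma\le1/2$, there is an explicit $(k,\gamma)$-expander on $\{0,1\}^b$ with $B=O(kD/\gamma)$, whose degree $D$ is a power of two with $\log D=O(\log^3((2+b-\log k)/\gamma))$.
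\item[(c)] {\rm(\cite{Justesen}.)} There are explicit binary codes with message length $n$, length $O(n)$ and relative distance $\Omega(1)$.
\item[(d)] {\rm(\cite[Theorem 8.2]{HLW}, \cite[Theorem 1]{Healy}.)} For every square $V$ there is an explicit $8$-regular multigraph on $[V]$ whose nontrivial normalized eigenvalues have modulus at most $0.9$. For a stationary walk $w_1,\dots,w_r$ on it and any $f_1,\dots,f_r:[V]\to[0,1]$,
\[
P\Big\{\Big|\frac1r\sum_j\big(f_j(w_j)-\mathbb Ef_j\big)\Big|\ge\xi\Big\}\le2e^{-\xi^2r/40}.
\]
\end{enumerate}
\end{theorem}
When $k>2^b$, we use the identity map in place of (b).
The next lemma provides three expanders. The first is slow to find, the second works only for tiny sets, and the third has too large a degree.

\begin{lemma}\label{lem:exp}\leavevmode
\begin{enumerate}
\item[(i)] For integers $b,r,k\ge1$ there are maps $h_e:\{0,1\}^b\to[B]$, $e\in[r]$, with $B=\lceil k2^{R(b+r+2)/r}\rceil$, such that $(i,e)\mapsto(e,h_e(i))$ is a $(k,1/R)$-expander.
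\item[(ii)] For large $n$ and integers $1\le k\le2\log^{(3)}n$, there is an explicit $(k,O(1/R))$-expander on $\{0,1\}^n$ with $B=2^{O(R)}kD$, whose degree is a power of two $D=O(R^2n)$.
\item[(iii)] Let $m\ge2$ be an integer, $b\le2^{2^{2^{2^m}}}$, $1\le k\le2^m$ and $0<\gamma\le1/2$. For every power of two $D\ge b\,2^{C_0\log^3(m/\gamma)}$, there is an explicit $(k,\gamma)$-expander on $\{0,1\}^b$ of degree $D$ with $B=O(kD/\gamma)$. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose the maps at random, and expose their $rj$ values on a set of size $j\le k$ one at a time.
Each is a repeat with conditional probability at most $k/B$.
So at least $rj/R$ repeats occur with probability at most $2^{rj}(k/B)^{rj/R}\le2^{-(b+2)j}$.
There are at most $2^{bj}$ such sets, and $\sum_{j\ge1}4^{-j}<1$.

(ii) Choose $d=8^j=(kR)^{O(1)}$ with $0.9^j\le1/(kR)$; then $d\ge kR$.
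Encode $i\in\{0,1\}^n$ by Theorem~\ref{thm:known}(c), pad with zeros, and cut the result into symbols $c_\ell(i)\in\{0,1\}^{d^2}$, $\ell\in[V]$. Here $V$ is a power of four and $Vd^2=O(n)$.
Distinct strings differ in at least $\delta V$ symbols, for an absolute $\delta>0$.
On $[V]$ use the $j$th power of the graph in Theorem~\ref{thm:known}(d), which has degree $d$.
Take the maps $h_e$ of (i) with $b=d^2$ and $r=d$.
For $v\in[V]$, let $F_v(i)$ list the values $h_e(c_\ell(i))$ over the $d$ pairs $(\ell,e)$ such that $v$ is the $e$th neighbor of $\ell$.
This list fits in $b'=O(Rd^2)$ bits, with $b'$ a power of two.

Fix $S$ with $|S|\le k$.
Call $v$ good if every two distinct elements of $S$ have different symbols $c_\ell$ for at least $\delta d/2$ of the pairs $(\ell,e)$ leading to $v$.
By the eigenvalue bound and Chebyshev's inequality, two given elements violate this for at most a fraction $4/(\delta kR)^2$ of the vertices.
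So all but $O(V/R)$ vertices are good.

For each $\ell$, weight the symbols in $c_\ell(S)$ by their multiplicities. Mark $(i,\ell,e)$, for $i\in S$, if $(c_\ell(i),e)$ is a repeat in the order of (W).
There are at most $Vd|S|/R$ marks.
For each $v$, the set $S$ contains at least $(|S|-|F_v(S)|)/2$ disjoint pairs on which $F_v$ agrees.
If $v$ is good, each of these pairs produces at least $\delta d/2$ marks with $(\ell,e)$ leading to $v$.
Hence
\[
\sum_v\big(|S|-|F_v(S)|\big)\le\frac{4V|S|}{\delta R}+O\Big(\frac{V|S|}R\Big)=O\Big(\frac{V|S|}{R}\Big).
\]
Now take maps $h'_e$ from (i) with $b=b'$ and $r=Rb'$. Their range has size at most $k2^{R+3}$.
The map $(i,(v,e))\mapsto(v,e,h'_e(F_v(i)))$ is the required expander, of degree $VRb'=O(R^2n)$.
Exhaustive search finds all $h_e$ and $h_e'$ in time $2^{2^{\mathrm{poly}(d)}}$, which is at most $n$ for large $n$.

(iii) Put $\gamma'=\gamma/5$, $\mu=4m^2/\gamma'$ and $b_0=b$.
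For $j=0,1,2,3$, let $q_j$ be the least power of two with $q_j\log q_j\ge b_jm/\gamma'$.
Theorem~\ref{thm:known}(a) maps $b_j$ bits to $b_{j+1}=m\log q_j$ bits and loses, on average over the seed, at most a fraction $\gamma'$ of any set of size at most $2^m$.
Minimality of $q_j$ gives $q_jb_{j+1}\le\mu b_j$.
Therefore $q_0q_1q_2q_3\le\mu^4b$ and $b_{j+1}\le m\log(\mu b_j)$.
For $\beta\ge2$, the latter shows that $b_j\le\mu^2\beta$ implies $b_{j+1}\le\mu^2\log\beta$. So $b_4\le\mu^2m$.
Compose the four maps, apply Theorem~\ref{thm:known}(b) with error $\gamma'$ to the last string, and append the four seeds to the output.
This is a $(k,\gamma)$-expander of degree at most $\mu^4b\,2^{O(\log^3\mu)}$ with $B/D=O(k/\gamma)$. Disjoint copies give every larger power of two as degree.
\end{proof}

The next lemma places many tables of unknown sizes into one table.

\begin{lemma}\label{lem:pack}
Let $Z\le A$ be powers of two and $0<\gamma\le1/2$. There is an explicit map $\sigma:[A]\times[Z]\to[B]$, with $B\le Z(A/Z)^{O(1)}2^{O(\log^3(1/\gamma))}$, that has at most $\gamma Z$ repeats on $\{(a,v):v<w_a\}$ for all nonnegative integers $w_a$ with $\sum_aw_a\le Z$.
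\end{lemma}
\begin{proof}
Let $t_0$ be the least power of two above $(A/Z)2^{C'\log^3(1/\gamma)}$, for a large absolute constant $C'$. Put $t_{j+1}=t_j^2$ and $\gamma_j=\gamma2^{-j-1}$.
A level-$j$ pair is a pair of integers $(a,u)$ with $a\in[A]$ and $1\le u<Z/t_j$. There are none once $t_j\ge Z$.
By downward induction we define $\sigma_j$ on level-$j$ pairs, with a range of size $2At_j$:
\[
\sigma_j(a,u)=\begin{cases}(a,u),&u<t_j,\\ \Gamma_j\big(\sigma_{j+1}(a,\lfloor u/t_j\rfloor),\,u\bmod t_j\big),&u\ge t_j.\end{cases}
\]
The two cases use disjoint ranges, and the second occurs only if $t_{j+1}<Z$.
Here $\Gamma_j$ is a $(Z/t_{j+1},\gamma_j)$-expander of degree $t_j$ with $O(Z/(t_j\gamma_j))\le At_j$ outputs.
Its universe is at most $2t_j^5$ times larger than $Z/t_{j+1}$, so Theorem~\ref{thm:known}(b) supplies it, because
\[
O\big(\log^3(\gamma_j^{-1}\log t_j)\big)=O\big((j+\log\log t_0+\log(1/\gamma))^3\big)\le2^j\log t_0=\log t_j.
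\]
Finally let $\sigma(a,v)$ be $(a,v)$ if $v<t_0$, and $(\sigma_0(a,\lfloor v/t_0\rfloor),v\bmod t_0)$ otherwise, again with disjoint ranges. Then $B\le3At_0^2$.

Call a level-$j$ pair active if $ut_j<w_a$. There are at most $Z/t_j$ active pairs. If $(a,u)$ is active and $u\ge t_j$, then $(a,\lfloor u/t_j\rfloor)$ is active at level $j+1$.
So the number $\rho_j$ of repeats of $\sigma_j$ on active pairs satisfies $\rho_j\le t_j\rho_{j+1}+\gamma_jZ/t_j$.
That is, $t_j\rho_j\le t_{j+1}\rho_{j+1}+\gamma_jZ$, and $\sigma$ has at most $t_0\rho_0\le\gamma Z$ repeats.
\end{proof}

\subsection{Routers of Optimal Size}\label{sec:rout}
The degree in Lemma~\ref{lem:exp}(iii) is affordable in two situations: when the string to be hashed is short, and when extra seed bits are available.
We will cut each string into a prefix, one short chunk and a suffix.
The suffix is handled by a router of small capacity and the chunk by Lemma~\ref{lem:exp}(iii). The result then provides the extra seed bits for the prefix.

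We use the following fact about relabeling.
\begin{itemize}
\item[(R)] Suppose that discards have made two labelings coherent, that the remaining labels lie in $X$, and that $g$ has at most $\rho$ repeats on $X$. After applying $g$ to the labels, coherence is restored by further discards of cost at most $2L\rho$.
\end{itemize}
Indeed, each label belongs to at most one remaining token on each side.

Suppose that $p$ assigns a \emph{key} to every element of its support, and so does $q$, possibly differently.
The \emph{cell} $p^\alpha$ is the restriction of $p$ to the elements with key $\alpha$.

\begin{lemma}\label{lem:cell}\leavevmode
\begin{enumerate}
\item[(i)] For each key used by both sides with $\rd{|p^\alpha|}\omega\ne\rd{|q^\alpha|}\omega$, discard all tokens of the lighter cell. The average cost over $\omega$ is at most $D(|p|+|q|)/R$.
\item[(ii)] Label a token of $p^\alpha$ by $(\alpha,\phi_{p^\alpha}(i,s))$, using a router of capacity $\rd{|p^\alpha|}\omega$, degree $D$ and error $\eta$, with one fixed router for each capacity. Do the same for $q$. Let $E_0$ be the sum of $\min(p_i,q_i)$ over the common elements whose keys differ. Then the labelings are $E_\omega$-coherent, where the average of $E_\omega$ is at most $DE_0+(\eta+1/R)D(|p|+|q|)$.
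\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{eq:round}) and $u(1+\log(v/u))\le u+v$.
For (ii), discard the tokens on the lighter side of every element whose keys differ, and make the discards in (i).
If a key has the same capacity on both sides, make the discards that the router provides for $(p^\alpha,q^\alpha)$.
Otherwise make those it provides for the surviving cell and the zero weight.
Equal remaining tokens now have equal keys, and the labels are coherent within each key.
\end{proof}

Cutting a string where the weight of its prefix first falls below a threshold is unstable, since doubling $p$ can move every cut. The next lemma gives a stable rule.
Let $t\ge4$ be a power of two and $W=R\log t$.
Divide the $n$ bit positions into $r\le t$ nonempty consecutive chunks.
Let $m_p(i,\ell)$ be the total weight of the strings that share their first $\ell$ chunks with $i$.

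\begin{lemma}\label{lem:cut}
For $(\omega_1,\omega_2)\in[R]^2$ one can compute from $p$, for each $i$ in its support, a cut $\ell_p(i)\in\{1,\dots,r\}$ such that
\begin{enumerate}
\item[(i)] $m_p(i,\ell_p(i))\le2^{7W}$;
\item[(ii)] either $\ell_p(i)=1$ or $m_p(i,\ell_p(i)-1)>2^W$;
\item[(iii)] for all $p,q$, the sum of $\min(p_i,q_i)$ over the common elements with $\ell_p(i)\ne\ell_q(i)$ has average at most $8(|p|+|q|)/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$. For $u\ge W$ let $\tau_p(u)=\min\{\ell\ge1:m_p(i,\ell)\le2^u\}$, which exists because $m_p(i,r)\le L$.
The integer intervals
\[
I_p(v)=[\tau_p(4W+v),\ \tau_p(4W-v)],\qquad v=0,\dots,3W,
\]
are nonempty and increase with $v$. Every point of $I_p(3W)$ satisfies (i) and (ii).
Let $\nu_p(v)\in[0,\log t]$ be the largest integer $\nu$ such that $I_p(v)$ contains a multiple of $2^\nu$. Put
\[
\bar\nu_p=\frac1W\sum_{v=W+1}^{2W}\nu_p(v),\qquad e=\lfloor\bar\nu_p+\omega_1/R\rfloor .
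\]
Then $\nu_p(W)\le e\le\nu_p(2W)$.
So $I_p(W)$ lies strictly between two consecutive multiples $z$ and $z+2^{e+1}$ of $2^{e+1}$.
The interval $I_p(2W)$ contains $I_p(W)$ and a multiple of $2^e$, hence one of $z$, $z+2^e$, $z+2^{e+1}$.
Let $\ell_p(i)$ be the least of these three candidates that lies in $I_p(2W+\omega_2)$.

For a common element $i$, put $c=c(i)=\lceil\max_\ell|\log(m_p(i,\ell)/m_q(i,\ell))|\rceil$.
We claim that the cuts differ with probability at most $4c/R$. We may assume $c\le R$.
Then $I_p(v)\subseteq I_q(v+c)$ and $I_q(v)\subseteq I_p(v+c)$ for $v\le2W+R$; these intervals are defined because $W\ge2R$.
Shifting the sum by $c$ terms gives $|\bar\nu_p-\bar\nu_q|\le c\log t/W=c/R$, so $e$ differs for at most $c$ values of $\omega_1$.
If $e$ agrees, so does $z$, because $I_p(W)$ and $I_q(W)$ both contain $I_p(0)$.
Each candidate then lies in exactly one of $I_p(2W+\omega_2)$ and $I_q(2W+\omega_2)$ for at most $c$ values of $\omega_2$. This proves the claim.

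Consider the strings $i$ with $m_p(i,\ell)<2^{-j}m_q(i,\ell)$ for some $\ell$.
Their shortest prefixes with this property define disjoint sets, so their total $p$-weight is at most $2^{-j}|q|$.
Together with the symmetric bound, this gives $\sum_{c(i)>j}\min(p_i,q_i)\le2^{-j}(|p|+|q|)$.
Summing over $j\ge0$ yields $\sum_ic(i)\min(p_i,q_i)\le2(|p|+|q|)$, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:boot}
Let $n$ be large and $\lambda\in\{\log^{(1)}n,\dots,\log^{(5)}n\}$.
Suppose that there are routers on $\{0,1\}^n$ with degree $D\ge n$, width $C=2^{O(R)}$ and error $\eta$ for all capacities up to $2^{\lambda^5}$.
Then there are routers with degree $R^4D$, width $2^{O(R)}$ and error $\eta+16/R$ for all capacities $k\le2^{(2^\lambda)^5}$.
\end{lemma}
\begin{proof}
Put $t=2^{\lceil\lambda^4\rceil}$ and use $r=\min(t,n)$ chunks of at most $\lceil n/t\rceil$ bits.
We apply Lemma~\ref{lem:exp}(iii) with $m=\lceil2^{6\lambda}\rceil$, errors $2^{-O(R)}$, sets of size at most $2^{O(R)}k$, and strings of $b=O(n)$ bits.
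For large $n$ its hypotheses hold, and the degree it requires is $b\,2^{O(\lambda^3)}$.

For each $(\omega_1,\dots,\omega_4)\in[R]^4$ we build a labeling of degree $D$ in three steps.
We compare two weights $p,q$ and measure the average cost of discards in units of $D(|p|+|q|)$.

\emph{The suffix.}
Give $i$ the key $(a,c)$, where $a$ consists of its first $\ell_p(i)-1$ chunks and $c$ is the next chunk.
By Lemma~\ref{lem:cut}(i), $k_{a,c}=\rd{|p^{a,c}|}{\omega_3}\le2^{7W+R}\le2^{\lambda^5}$.
So Lemma~\ref{lem:cell}(ii) applies and gives labels
\[
(a,c,z,y),\qquad z\in[Ck_{a,c}],\quad y\in[D].
\]
By Lemma~\ref{lem:cut}(iii), the cost is at most $\eta+9/R$.

\emph{The chunk.}
Let $p^a=\sum_cp^{a,c}$ and $k_a=\rd{|p^a|}{\omega_4}$.
The set $X_a(p)=\{(c,z):p^{a,c}\neq0,\ z\in[Ck_{a,c}]\}$ has size at most $CL|p^a|$.
Its elements are strings of $b=\lceil n/t\rceil+O(\lambda^5)$ bits.
Put $\gamma=1/(RCL^2)$, and let $\Gamma$ be a $(2CLk_a,\gamma)$-expander of degree $D$ on these strings, determined by $k_a$.

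This degree suffices. If $\lambda\le\log^{(2)}n$, Lemma~\ref{lem:exp}(iii) requires only $b\,2^{O(\lambda^3)}\le n$.
If $\lambda=\log n$, then $b=O(\lambda^5)$, and Theorem~\ref{thm:known}(b) requires only $2^{O(\log^3(\lambda/\gamma))}\le n$.
Replace the label by
\[
(a,v),\qquad v=\Gamma((c,z),y)\in[C_1k_aD],\qquad C_1=2^{O(R)}.
\]
After the discards of Lemma~\ref{lem:cell}(i), which cost $1/R$, all remaining tokens with prefix $a$ use the same $\Gamma$.
On the union of the sets $X_a\times[D]$ of the surviving sides, it has at most $\gamma DCL(|p^a|+|q^a|)$ repeats.
By (R), this adds $2/R$.

\emph{The prefix.}
Tokens with empty $a$ keep the label $v$, in a separate range of size $C_1LkD$.
By Lemma~\ref{lem:cut}(ii), at most $r|p|/2^W\le|p|/t$ nonempty prefixes occur. If $k<t$ there are none, and the labeling is complete.
Otherwise write $v=tDu+y'$ with $y'\in[tD]$.
The number of possible pairs $(a,u)$ with nonempty $a$ is at most
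\[
\sum_a(C_1k_a/t+1)\le2C_1L|p|/t .
\]
These pairs are strings of $O(n)$ bits, since $k_a\le L^22^n$.
Put $\gamma'=1/(RC_1L^2)$.
As $O(n)2^{O(\lambda^3)}\le tD$, Lemma~\ref{lem:exp}(iii) gives a $(4C_1Lk/t,\gamma')$-expander $\Gamma'$ of degree $tD$ on them.
The factors $t$ cancel, so it has $O(C_1LkD/\gamma')=2^{O(R)}kD$ outputs.
Replace the label by $\Gamma'((a,u),y')$.
There are at most $2\gamma'C_1LD(|p|+|q|)$ repeats, so (R) adds $4/R$.

The average costs sum to at most $\eta+16/R$.
Running the $R^4$ labelings side by side, with disjoint ranges, gives the router.
\end{proof}

\begin{theorem}\label{thm:router}
For every $n\ge1$ there are $D$ and $C$, with $n\le D=O(R^{22}n)$ and $C=2^{O(R)}$, such that routers on $\{0,1\}^n$ with degree $D$, width $C$ and error $O(1/R)$ exist for all capacities.
The labeling $\phi_p$ is computed in $n^{O(1)}$ operations per element of the support of $p$, up to a factor depending on $R$.
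\end{theorem}
\begin{proof}
Since $|p|\le L2^n$, it suffices to treat capacities up to $L2^n$.
If $n$ is not large, use Lemma~\ref{lem:exp}(i) with $b=n$ and a power of two $r\in[Rn,2Rn]$. The search takes time depending only on $R$.

For large $n$, Lemma~\ref{lem:exp}(ii) covers all capacities up to $2^{(\log^{(5)}n)^5}\le\log^{(3)}n$. We pad the degrees to a common value between $n$ and $O(R^2n)$.
Apply Lemma~\ref{lem:boot} with $\lambda=\log^{(5)}n,\dots,\log^{(1)}n$ in turn. This reaches capacity $2^{n^5}\ge L2^n$ and multiplies the degree by $R^{20}$.
For each choice of offsets, a stage sorts the support, computes prefix weights and cuts, calls the previous routers on disjoint cells, and evaluates two explicit expanders per token. This gives the time bound.
\end{proof}

\subsection{Angle-Preserving Property for All Sparse Vectors}\label{sec:angle}
The proof has two parts: $\Psi$ preserves inner products, and most blocks of $\Psi$ then preserve the angle. We begin with pooling.

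\begin{lemma}\label{lem:pool}
Let $\|\bm u\|_2,\|\bm v\|_2\le1$, and suppose that $p_i=k_0u_i^2$ and $q_i=k_0v_i^2$ are weights with $\eta k_0D$-coherent labelings.
Then the pooled vectors have norm at most $1$ and satisfy $|\ip{\hat{\bm u}}{\hat{\bm v}}-\ip{\bm u}{\bm v}|\le5\sqrt\eta$.
\end{lemma}
\begin{proof}
Let $\bm X,\bm Y$ be the vectors of token values. They have the same norms and inner product as $\bm u,\bm v$, and pooling only deletes and moves their entries.
The discarded tokens have total squared value at most $\eta$.
Let $\bm X',\bm Y'$ be the restrictions to the tokens that are stored and not discarded.
A token that is neither discarded nor stored is displaced by a discarded token of at least the same magnitude. Distinct such tokens on one side have distinct labels, hence distinct displacers.
So $\|\bm X-\bm X'\|_2,\|\bm Y-\bm Y'\|_2\le\sqrt{2\eta}$.
Deleting the discarded tokens from $\hat{\bm u}$ and $\hat{\bm v}$ changes each by at most $\sqrt\eta$. By coherence, the resulting vectors have inner product $\ip{\bm X'}{\bm Y'}$.
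The total error is at most $2\sqrt{2\eta}+2\sqrt\eta$.
\end{proof}

\begin{theorem}\label{thm:down}
There are powers of two $Q$ and $\Lambda\ge2$, with $K\Delta\le Q=O(R^{28}K\Delta)$ and $\Lambda=2^{O(R^3)}$, such that $\Psi$ takes values in $\mathbb R^{\Lambda Q}$ and, for all $K$-sparse unit vectors $\bm x,\bm y$,
\[
|\ip{\Psi(\bm x)}{\Psi(\bm y)}-\ip{\bm x}{\bm y}|=O(R^{-1/2}).
\]
Moreover, $\|\Psi(\bm x)\|_2\le1$, and $\Psi(\bm x)$ has at most $Q$ nonzero entries, each with square at most $L/Q$.
\end{theorem}
\begin{proof}
In Step 1, $c_i$ is a power of two and $k_0x_i^2/c_i\in[1,L]$.
So $\sum_ic_i\le k_0$, and the squared entries of $\bm x^{(1)}$ and of $\bm x^{(2)}$, multiplied by $k_0$, are weights of total at most $k_0$.
The claims on norm and entries follow with $Q=R^2k_0D$, where $\Delta\le D=O(R^{22}(\Delta+R^3))$.
Lemma~\ref{lem:pack} bounds the dimension, which we pad with zeros to $\Lambda Q$.

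The deleted coordinates of each vector have squared norm at most $1/R$, and contribute at most $2R^{-1/2}$ to $\ip{\bm x}{\bm y}$ in absolute value.
A coordinate kept in both vectors contributes $x_iy_i$ to $\ip{\bm x^{(1)}}{\bm y^{(1)}}$ if the two values of $c_i$ agree, and $0$ otherwise.
For $0<u\le v$ we have $\sqrt{uv}\,(1+\log(v/u))\le3v$. By (\ref{eq:round}), the average loss from disagreements is thus at most $6/R$.

In Step 2, let $w_i$ be twice the larger of the two values of $c_i$, with $c_i=0$ for a deleted coordinate. Then $\sum_iw_i\le4k_0$.
By Lemma~\ref{lem:pack} and (R), the labelings are $8k_0/R$-coherent.

In Step 3 the keys agree, so Lemma~\ref{lem:cell}(ii) gives coherence at average cost $O(k_0D/R)$.
Let $w_a$ be $CD$ times the larger of the two capacities used for $a$, with capacity $0$ for an empty cell. Then $\sum_aw_a\le2CLk_0D$.
By Lemma~\ref{lem:pack} and (R), the second packing adds at most $4k_0D/R$.

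By Lemma~\ref{lem:pool} and concavity of the square root, Steps 2 and 3 change the inner product by $O(R^{-1/2})$ on average.
Finally, $\ip{\Psi(\bm x)}{\Psi(\bm y)}$ is the average of $\ip{\bm x^{(3)}}{\bm y^{(3)}}$ over $(\omega,\omega')$.
\end{proof}

The factor $\Lambda$ is large, but $\Psi(\bm x)$ is sparse, and only $\log\Lambda$ will enter the number of bits.
The table for one block comes from the standard net argument (cf.\ \cite{JLBB}).

\begin{lemma}\label{lem:small}
For integers $1\le K'\le P$ there is a map $T:\mathbb R^P\to\{\pm1\}^{M'}$ with $M'=O(RK'\log(RP/K'))$ such that $\mathcal H(T(\bm u),T(\bm v))=\theta(\bm u,\bm v)/\pi+O(R^{-1/2})$ for all nonzero $K'$-sparse $\bm u,\bm v$.
It is found and evaluated deterministically in time depending only on $P$ and $R$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ consist of the nonzero $K'$-sparse integer vectors of norm at most $\sqrt{RK'}$.
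By comparing volumes, $|\mathcal N|\le\binom P{K'}O(\sqrt R)^{K'}$.
Scaling to norm $\sqrt{RK'}$ and rounding toward zero shows that every nonzero $K'$-sparse vector is within angle $O(R^{-1/2})$ of $\mathcal N$.
A Gaussian hyperplane separates two vectors with probability $\theta/\pi$ \cite{Charikar}.
By Hoeffding's inequality and a union bound, some assignment of $O(R\log|\mathcal N|)$ bits to each point of $\mathcal N$ has error at most $R^{-1/2}$ on all pairs.
Exhaustive search, with angles computed to precision $R^{-1/2}$, finds one with error $O(R^{-1/2})$.
Let $T(\bm u)$ be the code of the first $\bm z\in\mathcal N$ that maximizes $\ip{\bm u}{\bm z}/\|\bm z\|_2$, and use the triangle inequality for angles.
\end{proof}

We can now state the main result. Arithmetic operations, square roots and comparisons on real numbers have unit cost.

\begin{theorem}\label{thm:main}
For all $1\le K\le N$ and $0<\epsilon\le1/2$ there is a map $f$ from the nonzero $K$-sparse vectors of $\mathbb R^N$ to $\{\pm1\}^M$, with
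\[
M=\epsilon^{-O(1)}K\log(2N/K),
\]
such that
\[
\Big|\mathcal H(f(\bm x),f(\bm y))-\frac{\theta(\bm x,\bm y)}\pi\Big|\le\epsilon\qquad\text{for all nonzero $K$-sparse }\bm x,\bm y .
\]
Given $N,K,\epsilon$ and the nonzero entries of $\bm x$, a deterministic algorithm computes $f(\bm x)$ in $C_\epsilon K(\log2N)^{O(1)}$ operations, where $C_\epsilon$ depends only on $\epsilon$.
\end{theorem}
\begin{proof}
Normalize $\bm x$ and $\bm y$.
Choose $r=O(R^5)$ so that $16L\Lambda e^{-r/(40R^2)}\le1/R$ and $P:=8^{r-1}\ge2\Lambda$.
If $\Lambda Q<P$, then $K\Delta$, and hence $N$, is bounded in terms of $R$. In that case Lemma~\ref{lem:small}, applied directly in $\mathbb R^N$ with sparsity $K$, proves the theorem.

Otherwise let $V$ be a power of four with $\Lambda Q\le VP\le4\Lambda Q$.
Pad $\Psi(\bm x)$ with zeros, and index its coordinates by the $VP$ walks $w=(w_1,\dots,w_r)$ in the graph of Theorem~\ref{thm:known}(d). A walk is given by its first vertex and its edge labels.
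For $1\le j\le r$ and $z\in[V]$, \emph{block} $(j,z)$ consists of the $P$ walks with $w_j=z$, in a fixed order.
Put $K'=2Q/V$, so that $1\le P/(2\Lambda)\le K'\le P$.
Let $f(\bm x)$ be the concatenation of the codes that Lemma~\ref{lem:small} assigns to the $rV$ blocks of $\Psi(\bm x)$. Its length is
\[
M=O\big(rV\cdot RK'\log(2R\Lambda)\big)=O(R^9Q)=O(R^{37}K\Delta).
\]

Write $\bm u=\Psi(\bm x)$ and $\bm v=\Psi(\bm y)$, and let $g(w)$ be any of the five functions
\[
u_w^2,\qquad v_w^2,\qquad u_wv_w,\qquad \mathbf 1\{u_w\ne0\}/Q,\qquad\mathbf 1\{v_w\ne0\}/Q .
\]
By Theorem~\ref{thm:down}, $\sum_w|g(w)|\le1$ and $|g(w)|\le L/Q\le4L\Lambda/(VP)$.
Let $\bar g$ be the sum of $g$, let $g_{j,z}$ be its sum over block $(j,z)$, and put $\chi_j(z)=\mathbf 1\{Vg_{j,z}>\bar g\}$.
Since $\sum_z(Vg_{j,z}-\bar g)=0$ for each $j$, Theorem~\ref{thm:known}(d) with $\xi=1/R$ gives
\[
\frac1{rV}\sum_{j,z}|Vg_{j,z}-\bar g|
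=2\sum_wg(w)\,\frac1r\sum_j\big(\chi_j(w_j)-\mathbb E\chi_j\big)
\le\frac2R+16L\Lambda e^{-r/(40R^2)}\le\frac3R .
\]
By Markov's inequality, all but a fraction $15R^{-1/2}$ of the blocks satisfy $|Vg_{j,z}-\bar g|\le R^{-1/2}$ for all five functions.

On such a block the restrictions of $\bm u$ and $\bm v$ are $K'$-sparse.
After scaling by $\sqrt V$, their squared norms are $1+O(R^{-1/2})$ and their inner product is $\ip{\bm x}{\bm y}+O(R^{-1/2})$, by Theorem~\ref{thm:down}.
Because $|\arccos a-\arccos b|=O(\sqrt{|a-b|})$, their angle is $\theta(\bm x,\bm y)+O(R^{-1/4})$.
Applying Lemma~\ref{lem:small} and averaging over all blocks gives
\[
\mathcal H(f(\bm x),f(\bm y))=\theta(\bm x,\bm y)/\pi+O(R^{-1/4}).
\]
It remains to take $R=\Theta(\epsilon^{-4})$. The operations are counted in Section~\ref{sec:cost}.
\end{proof}

The length is optimal in $K$ and $N$ for $\epsilon\le1/5$, by the usual packing argument.
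Divide the coordinates into $K$ groups and choose one signed coordinate from each group.
The Gilbert--Varshamov bound over an alphabet of size $2\lfloor N/K\rfloor$ gives $2^{\Omega(K\Delta)}$ choices that differ pairwise in at least $K/4$ groups.
The corresponding vectors have angles at least $\arccos(3/4)>\pi/5$, so their codes are distinct and $M=\Omega(K\log(2N/K))$.

The theorem also covers approximately sparse data.
If $\bm x$ and $\bm y$ are each within angle $\beta$ of a $K$-sparse vector, encoding their $K$ largest entries gives error at most $\epsilon+2\beta/\pi$.

\section{Computation and Memory Costs}\label{sec:cost}
Over all offsets, Steps 1--3 handle $O(Q)$ tokens.
By Lemma~\ref{lem:pack} and Theorem~\ref{thm:router}, each costs $(\log2N)^{O(1)}$ operations, up to a factor depending on $R$. Pooling is done by sorting.
Each nonzero entry of $\Psi(\bm x)$ is then sent to $r$ blocks, and each of the $rV\le M$ blocks is encoded in time depending only on $R$.
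The total is $C_\epsilon K(\log2N)^{O(1)}$, including all exhaustive searches. This completes the proof of Theorem~\ref{thm:main}.

Reading a dense input adds $O(N)$ operations. For fixed $\epsilon$ and $K\le N^{0.99}$ the whole cost is therefore $O(N)$.
Only $N$, $K$ and $\epsilon$ have to be kept between calls, and the working memory is bounded by the running time.

These bounds are asymptotic. The proof gives $M=O(\epsilon^{-148}K\log(2N/K))$, and $C_\epsilon$ is an iterated exponential in $1/\epsilon$, so we make no claim about practical performance.

\section{Conclusions and Future Works}
At fixed accuracy, the angles between all $K$-sparse vectors can be preserved by an explicit deterministic map with the optimal $\Theta(K\log(2N/K))$ bits, in time nearly linear in $K$.
Two questions remain. One is to lower the exponent of $1/\epsilon$ toward the value $2$ attained by random hyperplanes. The other is whether an explicit map of the form $\mathrm{sign}(\bm{Ax})$ can reach the same length. Our argument does not address this, because splitting, routing and pooling all depend on the vector being encoded.

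\end{document}
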